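# How Sparse Can a Multiresolution Analysis of Incomplete Rankings Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiresolution analysis (MRA) of Sibony, Clémençon and Jakubowicz splits a function of rankings into components attached to subsets of items. Its fast wavelet transform spends up to order $k!$ operations on a single ranking of $k$ items. We determine how far this can be reduced among all representations with the same localization properties and the same feature space. The cost we measure is the mean number of nonzero values in the transform of one ranking, written out as functions of rankings.

If the items are treated symmetrically, as in the original construction, the least cost is $k!\,e^{-\Theta(k)}$. Without symmetry it is $3^{k-O(\sqrt k)}$, and an explicit transform needs only $3^k$ additions. More generally, equivariance under a group $G$ of relabelings costs between $8^{-k}|G|$ and $3^k|G|$. We also identify a wavelet basis with the smallest possible supports. Their mean size grows like $\lambda^k$, with $\lambda=1.5643\ldots$

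## 1 Introduction

Preference data often consist of rankings of small subsets of a large catalog, with the subset changing between observations. To pool such data, one needs a representation that separates the information belonging to each subset. Sibony, Clémençon and Jakubowicz [14] built one and called it the MRA representation. Marginalization acts on it by discarding components, and the cost of transforming an observation does not depend on the size of the catalog.

That cost does depend heavily on the length $k$ of the observation. The bound in [14, §3.5] is $e\,k!+k(2^{k-1}-1)$ operations, about ten million for $k=10$, and it is paid for each distinct ranking in the dataset. Is the factorial due to the algorithm, to the particular decomposition, or to localization itself?

We show that it is due to symmetry. The transform of [14] is *neutral*: it commutes with all relabelings of the items. Every neutral MRA has an output of factorial size. Once a reference order on the items is allowed, an exponential size suffices, and the best base is exactly $3$.

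### 1.1 Our contributions

Items 1–3 concern transforms whose components are written out as functions of rankings, as in [14]. Other encodings are discussed in Section 6.

1. We prove that an MRA equivariant under a group $G$ produces on average at least $8^{-k}|G|$ nonzero values per ranking. For neutral MRAs this gives $k!/8^k$. We show that an exponential saving over $k!$ is possible, so the form of this bound is right.
2. We give a non-neutral MRA that transforms a ranking with $3^k$ additions, which is $59{,}049$ for $k=10$. It reconstructs a probability from at most $k$ coefficients, against order $k^2$ in [14].
3. We prove that every MRA produces on average at least $3^{k-O(\sqrt k)}$ nonzero values.
4. We determine exactly the smallest supports that a wavelet basis can have.

### 1.2 Related work

The decomposition was introduced in [3], used for estimation in [13], and given its fast transform in [14]. To our knowledge, the complexity bounds of [14] have not been improved, and no lower bound beyond counting dimensions was known.

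The component spaces are familiar in algebra. Up to signs, they are the top homology spaces of the complexes of injective words [11]. They are also the multilinear parts of Specht's proper polynomials [4, 15]. Bases appear in [1, 3, 8, 10], and in [5] for pattern-avoiding subcomplexes. We know of no earlier proof that a basis has minimum supports.

Several ingredients are borrowed.

- The identity behind Section 3 is a multilinear form of the noncommutative Taylor expansion [6]; see also the factorization theorem of [1]. Only its use as a wavelet transform is new.
- The trace computation in Section 4 is a version of the Hopf trace formula.
- Section 5 uses inverse riffle shuffles [2] and Gessel's hooks [7]. Its commutator products and its filtration come from the theory of identities of triangular matrices [4].

The new results are the lower bounds, including the optimality of the basis, and the neutral construction in the Appendix.

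### 1.3 Outline of the paper

Section 2 gives the setting and states the results. Section 3 constructs the sparse transform. Sections 4 and 5 prove the lower bounds with and without symmetry, and can be read independently. Section 6 discusses their scope.

## 2 Setting and main results

### 2.1 Definitions

For $A\subset[n]=\{1,\dots,n\}$, let $\Gamma(A)$ be the set of rankings of $A$, written as words. We allow $|A|\le1$. Let $L_A$ be the space of real functions on $\Gamma(A)$. We identify a word with its Dirac function, and write $\|F\|_0$ for the size of the support of $F$. Concatenation of words on disjoint sets extends bilinearly to functions.

For $C\subset A$, the word $\pi_{|C}$ is obtained by deleting the items outside $C$. The marginal operator $M_C$ is the linear extension of $\pi\mapsto\pi_{|C}$. The component spaces are
$$H_B=\{F\in L_B:\ M_CF=0\text{ for all }C\subsetneq B\}.$$
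Thus $H_\emptyset=\mathbb R$ and $H_{\{a\}}=0$. To check that $F\in H_B$, it suffices to check that deleting any one item gives zero.

We use the following result of [11], recalled in [14, §5.1]: $\dim H_B=d_{|B|}$, where $d_j$ counts the derangements of $j$ elements. Recall that $\sum_j\binom kjd_j=k!$, and that $d_j\ge j!/3$ for $j\ge2$.

**Definition 1 (MRA).** An MRA on $[n]$ consists of linear maps $\Psi_B:L_A\to H_B$ and $\phi_A:H_B\to L_A$, for $B\subset A\subset[n]$, such that for every $F\in L_A$:

- (a) $(\Psi_BF)_{B\subset A}$ is the unique family $(X_B)\in\bigoplus_{B\subset A}H_B$ with $F=\sum_B\phi_AX_B$;
- (b) $\Psi_BM_CF=\Psi_BF$ whenever $B\subset C\subset A$;
- (c) $\phi_AX=X$ for $X\in H_A$.

Properties (a) and (b) are the fundamental properties of [14, §3.2], and (c) is the normalization used there. They imply, for $X\in H_B$ and $B,C\subset A$,
$$M_C\phi_AX=\begin{cases}\phi_CX&\text{if }B\subset C,\\0&\text{otherwise.}\end{cases}\tag{1}$$

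**Lemma 2.** *The formula $\Psi_B=P_BM_B$ gives a bijection between MRAs and families $(P_B)_{B\subset[n]}$ of linear projections of $L_B$ onto $H_B$.*

*Proof.* Given an MRA, let $P_B$ be the map $\Psi_B$ on $L_B$. By (a) and (c) it is the identity on $H_B$, and by (b) we have $\Psi_B=P_BM_B$.

Conversely, take a family of projections and suppose that $P_BM_BF=0$ for all $B\subset A$. We show by induction on $|B|$ that $M_BF=0$. The induction hypothesis puts $M_BF$ in $H_B$, so $M_BF=P_BM_BF=0$. Hence $F\mapsto(P_BM_BF)_{B\subset A}$ is injective, and it is bijective by dimension. Its inverse defines $\phi_A$, and (a)–(c) follow. ∎

For an operator $P$ on $L_B$, put
$$s(P)=\frac1{|B|!}\sum_{\pi\in\Gamma(B)}\|P\pi\|_0.$$

**Definition 3 (Cost).** The cost of an MRA on $[k]$ is
$$\frac1{k!}\sum_{\pi\in\Gamma([k])}\ \sum_{B\subset[k]}\|\Psi_B\pi\|_0=\sum_{B\subset[k]}s(P_B).$$

Any algorithm that writes out the nonzero values of the transform takes at least this many steps on average.

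A permutation $\gamma\in\mathfrak S_k$ relabels the items of a word, and we denote the induced linear operator by $T_\gamma$. For a subgroup $G\le\mathfrak S_k$, an MRA is *$G$-equivariant* if $T_\gamma\Psi_B=\Psi_{\gamma(B)}T_\gamma$ for all $\gamma\in G$ and all $B$. It is *neutral* if this holds for $G=\mathfrak S_k$. The MRA of [14] is neutral, by its Appendix A. Let $c_k(G)$ be the least cost of a $G$-equivariant MRA on $[k]$.

### 2.2 Main results

**Theorem 4 (Optimal cost).** *Let $k\ge2$.*

1. *For every subgroup $G\le\mathfrak S_k$,*
$$8^{-k}|G|\le c_k(G)\le3^k|G|.$$
2. *Without symmetry,*
$$(3^k-2k)\,e^{-3\sqrt k}\le c_k(\{\mathrm{id}\})\le3^k.$$
3. *For neutral MRAs, with an absolute constant $C_0$,*
$$8^{-k}\,k!\le c_k(\mathfrak S_k)\le C_0\,(0.88)^k\,k!.$$

An MRA on $[n]$ restricts to an MRA on each $k$-subset, and neutrality is preserved. The lower bounds in parts 2 and 3 therefore apply to rankings of $k$ items from any catalog.

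**Theorem 5 (A faster transform).** *For every $n$ there is an MRA on $[n]$, given by explicit integer matrices, with the following properties for $|A|=k\ge2$.*

1. *The transform of a ranking of $A$ takes at most $3^k$ additions and subtractions.*
2. *The transform of any $F\in L_A$ takes $O(k\cdot k!)$ additions and subtractions.*
3. *Each value of $\sum_B\phi_AX_B$ is a sum of at most $k$ values of the $X_B$.*

The corresponding bounds in [14] are of order $k!$, $(k!)^2$ and $k^2$.

The last result concerns the refinement of the MRA into a basis, discussed in [14, §7.3]. A *wavelet basis* of $L_A$ is a basis $\mathcal W=\bigsqcup_{B\subset A}\mathcal W_B$ with two properties:

- $M_C\psi=0$ whenever $\psi\in\mathcal W_B$ and $B\not\subset C\subset A$;
- $M_B$ maps $\mathcal W_B$ bijectively onto a basis of $H_B$.

By (1), applying the operator $\phi_A$ of any MRA to bases of the spaces $H_B$ gives a wavelet basis.

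**Theorem 6 (A sparsest wavelet basis).** *Let $|A|=k$. There is an explicit wavelet basis $\mathcal W^*$ of $L_A$, with values in $\{0,\pm1\}$, such that for every wavelet basis $\mathcal W$, every $B\subset A$ and every $t\ge1$,*
$$|\{\psi\in\mathcal W_B:\|\psi\|_0\ge t\}|\ \ge\ |\{\psi\in\mathcal W^*_B:\|\psi\|_0\ge t\}|.$$
*The mean support size $w_k$ of its elements satisfies*
$$\sum_{k\ge0}w_kx^k=\frac{2e^x}{1+(1-2x)e^{2x}}.$$
*In particular $w_k\sim\kappa\lambda^k$ for a constant $\kappa>0$, where $\lambda=2/y=1.5643\ldots$ and $y>0$ solves $(y-1)e^y=1$.*

## 3 A sparse MRA representation

Fix a reference ranking $\tau\in\Gamma([n])$, and let $\bar\tau$ be its reversal. Define
$$P_B^\tau F=\sum_{C\subset B}(-1)^{|C|}\,(M_{B\setminus C}F)\ \tau_{|C}.\tag{2}$$
On a ranking, each term moves the items of $C$ to the end and puts them in the reference order.

If an item $a$ is deleted, the terms indexed by $C\not\ni a$ and by $C\cup\{a\}$ cancel. So $P^\tau_B$ takes values in $H_B$. If $F\in H_B$, only the term $C=\emptyset$ survives. Hence $P_B^\tau$ is a projection onto $H_B$, and Lemma 2 gives an MRA.

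Its synthesis operator is
$$\phi_AX=X\ \bar\tau_{|A\setminus B}\qquad(X\in H_B).\tag{3}$$
Indeed, for $F\in L_A$,
$$\sum_{B\subset A}(P^\tau_BM_BF)\,\bar\tau_{|A\setminus B}=\sum_{E\subset A}(M_{A\setminus E}F)\sum_{C\subset E}(-1)^{|C|}\,\tau_{|C}\,\bar\tau_{|E\setminus C}.$$
Suppose that $E\ne\emptyset$, and let $a$ be its last item in $\tau$. Moving $a$ into or out of $C$ changes the sign but not the word, so the inner sum vanishes. Only $E=\emptyset$ remains, and it contributes $F$.

**Example.** For $\tau=12$, formula (2) gives $P^\tau_{\{1,2\}}\delta_{12}=\delta_{12}-\delta_{21}$ and $P^\tau_{\{1,2\}}\delta_{21}=0$. The two rankings decompose as $\delta_{12}=\delta_{21}+(\delta_{12}-\delta_{21})$ and $\delta_{21}=\delta_{21}+0$.

*Proof of Theorem 5.* For a ranking, (2) has $2^{|B|}$ signed terms, and $\sum_{B\subset A}2^{|B|}=3^k$.

For a general $F$, there are at most $e\,k!$ words on subsets of $A$. Compute the marginals by decreasing size, each value being a sum of at most $k$ values already known. By (2), each value $\Psi_BF(\omega)$ is then a signed sum of at most $k+1$ marginal values, indexed by prefixes of $\omega$.

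Finally, by (3), the value of $\sum_B\phi_AX_B$ at $\pi$ involves only the values of the $X_B$ at prefixes of $\pi$. The possible lengths are $0,2,3,\dots,k$. ∎

The upper bounds in parts 1 and 2 of Theorem 4 follow. Since $T_\gamma P_B^\tau=P_{\gamma(B)}^{\gamma\tau}T_\gamma$, the projections $|G|^{-1}\sum_{\gamma\in G}P_B^{\gamma\tau}$ define a $G$-equivariant MRA of cost at most $3^k|G|$.

## 4 The cost of symmetry

A permutation $g\in\mathfrak S_j$ also acts on the *positions* of a word of length $j$, by $\pi g=\pi_{g(1)}\cdots\pi_{g(j)}$. For an operator $P$ on $L_{[k]}$, define its set of *displacements*
$$\Delta(P)=\{g\in\mathfrak S_k:\ (P\pi)(\pi g)\ne0\text{ for some }\pi\}.$$

**Proposition 7.** *For $k\ge2$, every projection $P$ of $L_{[k]}$ onto $H_{[k]}$ satisfies $|\Delta(P)|\ge k!/8^k$.*

We will construct a signed shuffle $Z$ made of at most $8^k$ permutations, each of them uniformly distributed. It will commute with the marginals, which forces $\operatorname{tr}(ZP)$ to be a nonzero integer. So $\Delta(P)$ must contain the inverse of one of these permutations.

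### 4.1 A small family of sequences stable under deletion

Call a finite binary string a *node*, so that the node $v$ has children $v0$ and $v1$. We define integer combinations $\mu_j^v$ of sequences of $j$ nodes. Let $\mu^v_0$ be the empty sequence. For $j\ge1$, with products denoting concatenation of sequences, let
$$\mu_j^v=\sum_{p=0}^{j-1}\mu_p^{v0}\,(v)\,\mu_{j-1-p}^{v1}\ -\ \sum_{p=1}^{j-1}\mu_p^{v0}\,\mu_{j-p}^{v1}.\tag{4}$$
For example, $\mu_1^v=(v)$ and $\mu_2^v=(v,v1)+(v0,v)-(v0,v1)$. Let $\partial_i$ delete the $i$th entry of a sequence.

**Lemma 8.** *At most $8^j$ sequences occur in $\mu_j^v$, and each has distinct entries. Moreover, $\partial_i\mu_j^v=\mu^v_{j-1}$ for all $1\le i\le j$.*

*Proof.* By induction, each sequence consists of distinct nodes of the subtree rooted at $v$.

The deletion identity is clear for $j=1$. Let $j\ge2$. Write $a_p=\mu_p^{v0}$ and $b_p=\mu_p^{v1}$, and call the two sums in (4) $U_j$ and $V_j$. The induction hypothesis gives
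$$\partial_iU_j=\sum_{p=i}^{j-1}a_{p-1}(v)b_{j-1-p}+a_{i-1}b_{j-i}+\sum_{p=0}^{i-2}a_p(v)b_{j-2-p}=U_{j-1}+a_{i-1}b_{j-i},$$
$$\partial_iV_j=\sum_{p=i-1}^{j-2}a_pb_{j-1-p}+\sum_{p=1}^{i-1}a_pb_{j-1-p}=V_{j-1}+a_{i-1}b_{j-i}.$$
Subtracting proves the identity.

Let $N_j$ be the number of terms in the full expansion of (4), and put $S_J=\sum_{j=1}^JN_j8^{-j}$. Then $S_0=0$ and
$$S_{J+1}\le\tfrac18(1+S_J)^2+S_J^2.$$
The right side equals $1/3$ when $S_J=1/3$. By induction $S_J\le1/3$ for all $J$, so $N_j\le8^j$. ∎

### 4.2 The trace argument

**Lemma 9.** *Let $Z_B:L_B\to L_B$, for $B\subset A$, be linear maps with $M_CZ_B=Z_CM_C$ whenever $C\subset B$. Then $Z_B$ preserves $H_B$, and*
$$\operatorname{tr}(Z_A|_{H_A})=\sum_{B\subset A}(-1)^{|A\setminus B|}\operatorname{tr}Z_B.$$

*Proof.* The first claim is immediate. Fix any MRA, and let $X\in H_B$. We have
$$\Psi_CZ_A\phi_AX=P_CZ_CM_C\phi_AX.$$
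By (1), this vanishes unless $C\supset B$, and it equals $Z_BX$ for $C=B$. So $Z_A$ is block triangular in wavelet coordinates, and
$$\operatorname{tr}Z_A=\sum_{B\subset A}\operatorname{tr}(Z_B|_{H_B}).$$
The same identity holds for each subset of $A$. Möbius inversion finishes the proof. ∎

*Proof of Proposition 7.* Take $v$ to be the root, and write $\mu_j^v=\sum_t\mu_j(t)\,t$. Give the nodes independent scores, uniform on $[0,1]$. They are almost surely distinct. For a sequence $t$ of $j$ distinct nodes, let $g_t\in\mathfrak S_j$ be the permutation for which $t_{g_t(1)},\dots,t_{g_t(j)}$ have increasing scores. Each $g_t$ is uniformly distributed.

For $|B|=j$, define
$$Z_B\pi=\sum_t\mu_j(t)\ \pi g_t.$$
The word $\pi g_t$ is obtained by giving the item $\pi_i$ the score of $t_i$ and then sorting. Deleting $\pi_i$ after sorting has the same effect as deleting $\pi_i$ and $t_i$ before sorting. By Lemma 8, the maps $Z_B$ therefore commute with the marginals.

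We have $\operatorname{tr}Z_B=j!\,z_j$, where $z_j=\sum_{t:\,g_t=\mathrm{id}}\mu_j(t)$ is an integer and $z_0=1$. Write $Z=Z_{[k]}$. The operator $ZP$ takes values in $H_{[k]}$ and agrees with $Z$ on that space. Lemma 9 gives
$$\operatorname{tr}(ZP)=\sum_{j=0}^k(-1)^{k-j}\frac{k!}{(k-j)!}\,z_j\equiv(-1)^k\pmod k.$$
In particular this trace is nonzero. On the other hand,
$$\operatorname{tr}(ZP)=\sum_t\mu_k(t)\sum_\pi(P\pi)(\pi g_t^{-1}).$$
So, almost surely, one of the at most $8^k$ permutations $g_t^{-1}$ belongs to $\Delta(P)$. The union bound gives $1\le8^k|\Delta(P)|/k!$. ∎

*Proof of the lower bounds in Theorem 4, parts 1 and 3.* For a $G$-equivariant MRA, the projection $P=P_{[k]}$ commutes with $G$. Relabeling acts freely on rankings and preserves displacements. Each element of $\Delta(P)$ therefore occurs in at least $|G|$ nonzero entries of the matrix of $P$. Hence
$$s(P)\ge\frac{|G|\,|\Delta(P)|}{k!}\ge8^{-k}|G|.\qquad∎$$

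The upper bound in part 3 is proved in the Appendix.

## 5 The cost of localization

Throughout this section, $B$ is a set of $k\ge2$ items.

### 5.1 Anchors and tables

A *table* is a real function on $\{0,\dots,r\}^E$, where $E$ is a finite set. It is *balanced* if summing over any one coordinate gives zero. We write $\epsilon_0,\dots,\epsilon_r$ for the standard basis of $\mathbb R^{\{0,\dots,r\}}$.

A nonzero balanced table has at least $2^{|E|}$ nonzero entries. This follows by induction on $|E|$: the slices along one coordinate are balanced and sum to zero, so at least two of them are nonzero.

Let $\alpha=a_1\cdots a_r$ be a word of distinct items of $B$, called *anchors*, and let $E$ be the set of the other items. If $\alpha$ is a subword of $\pi$, let $g_\pi(b)$ be the number of anchors preceding $b\in E$ in $\pi$. For $F\in L_B$, define the table
$$\Theta_\alpha F(g)=\sum\{F(\pi):\ \alpha\text{ is a subword of }\pi,\ g_\pi=g\}.$$
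Set
$$J_r=\{F\in H_B:\ \Theta_\alpha F=0\text{ for all }\alpha\text{ of length at most }r\}.$$
This is a subspace, invariant under relabelings of $B$.

**Lemma 10.** *If $F\in H_B\setminus J_r$, then $\|F\|_0\ge2^{k-r}$.*

*Proof.* Summing $\Theta_\alpha F$ over the coordinate $b$ gives $\Theta_\alpha M_{B\setminus\{b\}}F=0$, so these tables are balanced. One of them, with at most $r$ anchors, is nonzero and thus has at least $2^{k-r}$ nonzero entries. Each word contributes to at most one entry. ∎

### 5.2 The base 3 is optimal

Very few elements of a basis of $H_B$ need to be large, as we will see in Section 5.3. A projection is more constrained, because it must also fix every element of $H_B$.

**Proposition 11.** *Let $P$ be a projection of $L_B$ onto $H_B$, and let $1\le r\le(k-1)/2$ be an integer. Then*
$$s(P)\ge\frac{2^{k-r}e^{-k/r}}{r+1}.$$

*Proof.* A *descent* of $\pi$ is an index $i$ with $\pi_i>\pi_{i+1}$. Let $\Omega\subset\Gamma(B)$ be the set of words with at most $r$ descents. Let $U$ be the space of elements of $H_B$ supported in $\Omega$.

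*Step 1: $U\cap J_r=0$.* Let $F\in U$ be nonzero, and let $\pi$ be the lexicographically largest word in its support. Take as anchors $\alpha$ the items $\pi_i$ for which $i$ is a descent. There are at most $r$ of them.

In each gap left by the anchors, the items of $\pi$ increase. So $\pi$ is the lexicographically smallest word contributing to the entry $g_\pi$, and no other word of the support contributes to that entry. Hence $\Theta_\alpha F(g_\pi)=F(\pi)\ne0$.

*Step 2: $\dim U\ge e^{-k/r}|\Omega|/(r+1)$.* For $g\in\{0,\dots,r\}^B$, let $R(g)\in\Omega$ list the items of $g^{-1}(0)$ in increasing order, then those of $g^{-1}(1)$, and so on. Extend $R$ linearly to tables. The word $R(g)_{|B\setminus\{b\}}$ does not depend on $g(b)$, so $R$ maps balanced tables into $U$.

A word with exactly $r$ descents has exactly one preimage under $R$. Let $\mathcal G$ be the set of these preimages. The Eulerian numbers, which count words by descents, are symmetric and unimodal [9]. Since $r\le(k-1)/2$, it follows that $|\mathcal G|\ge|\Omega|/(r+1)$.

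For $f\in\{0,\dots,r\}^B$, let $\mathcal G_f$ consist of those $g\in\mathcal G$ that differ from $f$ in every coordinate. Averaging over $f$ shows that some choice satisfies
$$|\mathcal G_f|\ge\Big(\frac r{r+1}\Big)^k|\mathcal G|\ge e^{-k/r}|\mathcal G|.$$
For $g\in\mathcal G_f$, the table $t_g=\bigotimes_{b\in B}(\epsilon_{g(b)}-\epsilon_{f(b)})$ is balanced. If also $g'\in\mathcal G_f$, then the value of $Rt_g$ at the word $R(g')$ is $t_g(g')$, which is $1$ for $g'=g$ and $0$ otherwise. So the functions $Rt_g$ are linearly independent elements of $U$.

*Step 3: averaging over relabelings.* Let $S=\{\pi:P\pi\notin J_r\}$, and let $\gamma$ be a permutation of $B$. If $F\in T_\gamma U$ vanishes on $S$, then $F=PF\in J_r$, so $F=0$ by Step 1. Restriction to $S\cap\gamma\Omega$ is therefore injective on $T_\gamma U$, and $|S\cap\gamma\Omega|\ge\dim U$. Averaging over $\gamma$ gives
$$\frac{|S|}{k!}\ge\frac{\dim U}{|\Omega|}\ge\frac{e^{-k/r}}{r+1}.$$
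By Lemma 10, each $\pi\in S$ satisfies $\|P\pi\|_0\ge2^{k-r}$. ∎

*Proof of the lower bound in Theorem 4, part 2.* We first show that $s(P_B)\ge2^je^{-3\sqrt j}$ when $|B|=j\ge2$.

For $j\ge9$, apply Proposition 11 with $r=\lceil\sqrt j\rceil\le(j-1)/2$, and note that
$$2^r(r+1)e^{j/r}\le4^re^{\sqrt j}\le4(4e)^{\sqrt j}\le e^{3\sqrt j}.$$
For $2\le j\le8$, the rank of $P_B$ gives $s(P_B)\ge d_j/j!\ge1/3>2^je^{-3\sqrt j}$.

Since $s(P_\emptyset)=1$, the cost of any MRA on $[k]$ is at least
$$e^{-3\sqrt k}\sum_{j\ne1}\binom kj2^j=(3^k-2k)e^{-3\sqrt k}.\qquad∎$$

### 5.3 A sparsest wavelet basis

A *hook* is a word $h=h_1\cdots h_j$ with $j\ge2$ and $h_1>h_2<h_3<\dots<h_j$. Its second item is its minimum. A set of $j$ items carries $j-1$ hooks, each determined by its first item. With $[F,F']=FF'-F'F$, put
$$\beta(h)=[\cdots[[h_1,h_2],h_3],\dots,h_j].$$
Deleting any item sends $\beta(h)$ to zero. Its expansion consists of $2^{j-1}$ distinct words, with coefficients $\pm1$.

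A *hook product* on $B$ is a product $\beta(h^1)\cdots\beta(h^m)$, where the item sets of the hooks partition $B$. It belongs to $H_B$ and has support of size $2^{k-m}$.

**Lemma 12.** *For every $r$, the hook products with at most $r$ factors are linearly independent modulo $J_r$. The family of all hook products is a basis of $H_B$.*

*Proof.* We first compute the tables of a product with $m$ factors. If some factor contains no anchor, its words all contribute to the same entries, and their coefficients sum to zero. So the table vanishes when there are fewer than $m$ anchors. With exactly $m$ anchors, it vanishes unless $a_i$ lies in $h^i$ for every $i$.

In that case it still vanishes if some $a_i$ is not one of the first two items of $h^i$, because the innermost bracket then contains no anchor. In the remaining case, each other item of $h^i$ is placed to the right or to the left of $a_i$, with opposite signs. The table is then
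$$\pm\bigotimes_{b\in E}(\epsilon_{i(b)}-\epsilon_{i(b)-1}),\tag{5}$$
where $i(b)$ is the index of the hook containing $b$. The tensors (5) for different maps $i(\cdot)$ are linearly independent.

Now take a nontrivial combination of products with at most $r$ factors. Among its terms with nonzero coefficient, choose one with the fewest factors, say $m$. Let $\alpha$ consist of the first items of its hooks, and apply $\Theta_\alpha$.

The terms with more than $m$ factors vanish. By (5), only a term with the same ordered partition of $B$ could cancel the chosen one. In such a term, $a_i$ is not the minimum of its hook, so it must be the first item for the table to be nonzero. This determines every hook, and the term is the chosen one. So the combination does not belong to $J_r$.

Finally, the exponential generating function of hooks is $1-(1-x)e^x$. That of sequences of hooks is therefore $e^{-x}/(1-x)$, which is the generating function of derangements. So there are $d_k$ hook products, and they form a basis. ∎

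*Proof of Theorem 6.* Apply the synthesis operator (3) to the hook products on each $B\subset A$, taking the empty word for $B=\emptyset$. This gives a wavelet basis $\mathcal W^*$ and leaves support sizes unchanged.

Let $\mathcal W$ be any wavelet basis. The comparison is trivial for $|B|\le1$, so let $|B|\ge2$. The functions $M_B\psi$, for $\psi\in\mathcal W_B$, form a basis of $H_B$. At least $\dim(H_B/J_r)$ of them lie outside $J_r$. For each of these, Lemma 10 gives
$$\|\psi\|_0\ge\|M_B\psi\|_0\ge2^{|B|-r}.$$
By Lemma 12, $\dim(H_B/J_r)$ is at least the number of elements of $\mathcal W_B^*$ whose support has size at least $2^{|B|-r}$. All support sizes in $\mathcal W^*_B$ are powers of two, so the comparison follows for every $t$.

Hooks weighted by their support sizes have exponential generating function
$$Q(x)=\sum_{j\ge2}(j-1)2^{j-1}\frac{x^j}{j!}=\frac{1+(2x-1)e^{2x}}2.$$
Hence $\sum_kw_kx^k=e^x/(1-Q(x))$, which is the stated formula. The entire function $Q$ has nonnegative coefficients, and those of degrees 2 and 3 are positive. So the positive root $y/2$ of $Q=1$ is simple and is the only root of smallest modulus. This gives the asymptotics. ∎

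## 6 Discussion and future directions

**Statistical use.** The wavelet empirical estimator of [14, §4.2] averages $\Psi_B\pi$ over the observed rankings $\pi$ that contain $B$. It makes sense for any MRA. By (b), under the sampling model of [14], it is unbiased for the $B$-component of the ranking model, conditionally on at least one such observation. With the transform of Section 3, it takes $O(3^KN)$ arithmetic operations on $N$ rankings of length at most $K$. The estimate then depends on $\tau$, and we make no comparison of variances.

**Other encodings.** Theorem 4 counts the values $\Psi_BF(\omega)$, which are what the algorithms of [14] write and read. It is not a lower bound for arbitrary data structures. For example, one can store the $2^k$ marginals of a ranking and postpone the projections.

One can also store coordinates in a wavelet basis. Those attached to $B$ are $d_{|B|}$ independent linear forms in $M_BF$. A ranking therefore has on average at least $\sum_j\binom kjd_j/j!\sim2^k/e$ nonzero coordinates. This is attained by using as coordinates the values of $M_BF$ on $d_{|B|}$ words that determine the elements of $H_B$. We do not claim an efficient synthesis in that basis.

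**Connection with card shuffling and Lie idempotents.** The space $H_{[k]}$ is the kernel of the random-to-top operator $\pi\mapsto\sum_aa\,\pi_{|[k]\setminus\{a\}}$. By Proposition 7, an element of the group algebra $\mathbb R[\mathfrak S_k]$ that projects onto this kernel has at least $k!/8^k$ terms. In contrast, Dynkin's idempotent projects onto the subspace of Lie polynomials with only $2^{k-1}$ terms [12]. Proper polynomials thus admit no comparably short formula.

**Remaining gaps.** We have not determined the exponential rate of $c_k(\mathfrak S_k)/k!$. With the constant $8$, the factorial lower bound is informative only for large $k$. We also do not know whether the factor $e^{-3\sqrt k}$ can be replaced by an inverse polynomial.

## 7 Conclusion

For transforms written out in the feature space of [14], localization alone costs $3^{k-O(\sqrt k)}$ values per ranking, and neutrality raises this to $k!\,e^{-\Theta(k)}$. The original transform is thus within an exponential factor of the best neutral one. Fixing a reference order removes the factorial and attains the optimal exponential rate.

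## Appendix. A neutral MRA with an exponential saving

We prove the upper bound in Theorem 4, part 3. The idea is to average (2) over a random reference order that depends on the input ranking.

Let $|B|=k$, $m=\lfloor k/3\rfloor$ and $\pi\in\Gamma(B)$. Let $x_\pi(a,b)$ be $1$ if $a$ precedes $b$ in $\pi$, and $0$ otherwise. Put
$$f_\pi(a,b,c)=1+x_\pi(a,b)-x_\pi(b,c).$$
This equals $0$, $1$ or $2$ according as $b$ is first, second or last among the three items in $\pi$.

For $\pi=123$, the orders $123,321,132,231$ receive weights $1,1,2,2$, and the other two receive weight $0$. So $f_\pi/6$ is a probability distribution on the orders of a triple, and all its pairwise marginals are uniform.

Define a probability distribution $\theta_\pi$ on $\Gamma(B)$ as follows. Choose a uniform ordered partition of $B$ into $m$ triples followed by $k-3m$ singletons. Order each triple independently according to $f_\pi/6$, and concatenate the blocks. Set
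$$P_B\pi=\sum_{\tau\in\Gamma(B)}\theta_\pi(\tau)\,P_B^\tau\pi=\sum_{C\subset B}(-1)^{|C|}\,\pi_{|B\setminus C}\ (M_C\theta_\pi).\tag{6}$$
These operators commute with relabelings, and $P_B$ takes values in $H_B$.

**The operator $P_B$ is a projection.** Fix $C\ne\emptyset$ and condition on the partition. A block not contained in $C$ induces a uniform order on its intersection with $C$. Each value of $M_C\theta_\pi$ is therefore a linear combination, with coefficients independent of $\pi$, of products of factors $f_\pi$ over disjoint triples contained in $C$.

Expand these products in the $x_\pi$. Each monomial uses at most two items of each triple, so it omits some item of $C$. This also holds for the empty product. Hence the coefficient of any word in the $C$-term of (6) is a sum of functions of the form $u(\pi_{|B\setminus\{a\}})$, with $a\in C$.

For $F\in H_B$ we have $\sum_\pi F(\pi)\,u(\pi_{|B\setminus\{a\}})=0$. So all terms with $C\ne\emptyset$ vanish on $H_B$, and $P_BF=F$.

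**Size of the support.** Let $|C|=k-h$. There are $\binom kh$ possibilities for the positions of $\tau$ occupied by $B\setminus C$. Each choice leaves at least $m-h$ triples intact, at specified disjoint positions of $\tau_{|C}$.

In an intact triple, the middle item cannot be the one that comes first in $\pi$. A fraction at most $(2/3)^{m-h}$ of the words on $C$ satisfy all these conditions. Summing over $C$ gives
$$\|P_B\pi\|_0\le\sum_{h=0}^k\binom kh^2(k-h)!\,\Big(\frac23\Big)^{m-h}\le k!\,\Big(\frac23\Big)^m\sum_{h\ge0}\frac{(3k/2)^h}{(h!)^2}\le k!\,\Big(\frac23\Big)^me^{\sqrt{6k}}.$$
Since $(2/3)^{1/3}<0.88$, there is an absolute constant $C_1$ such that $s(P_B)\le C_1(0.88)^{|B|}|B|!$ for every $B$. The cost of the resulting neutral MRA on $[k]$ is at most
$$C_1\sum_{j=0}^k\binom kj(0.88)^jj!\le C_1\,e^{1/0.88}\,(0.88)^k\,k!.\qquad∎$$
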